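# How fast may the stepsizes of the primal-dual fixed point algorithm change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f_1(Dx)+f_2(x)$, with $f_1$ convex and Lipschitz and $f_2$ convex and smooth, by the primal-dual fixed point algorithm with dynamic stepsize (PDFP²O$_{DS}$) of Wen, Yue, Tang and Peng. This method changes its stepsizes without rescaling its dual variable, so its fixed points move. We show that the published convergence conditions are insufficient, and we determine the exact ones. Suppose that the solution set is bounded and that the stepsizes change by at most $\delta_n$ at iteration $n$, with $\delta_n$ nonincreasing. Convergence of the iterates is guaranteed for piecewise linear-quadratic problems if and only if $\delta_n\to0$. Under a Lipschitz error bound the exact condition is $\sum\delta_n^2<\infty$. For semialgebraic problems it is $\sum\delta_n^p<\infty$ for every $p>1$, and for all convex problems it is $\sum\delta_n<\infty$. The first three conditions go beyond the usual assumption of summable variation. All four are shown to be necessary by least squares problems, regularized by a norm, in at most two unknowns.

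**MR Subject Classification** 47H09, 90C25, 65K05

## 1 Introduction

This paper concerns the choice of stepsizes for the problem
$$\min_{x\in\mathbb R^l}F(x):=f_1(Dx)+f_2(x).\tag{1.1}$$
Here $D:\mathbb R^l\to\mathbb R^m$ is linear, $f_1:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz, and $f_2$ is convex with a $1/\beta$-Lipschitz gradient. The solution set $X^*$ is assumed to be nonempty. The main example is
$$\min_x\ \tfrac12\|Ax-b\|^2+f_1(Dx),\qquad f_1\text{ a norm},\tag{1.2}$$
which includes the Lasso, the group Lasso, and anisotropic and isotropic total variation (TV) restoration.

Chen, Huang and Zhang [1] solved (1.1) by the algorithm PDFP²O,
$$\begin{cases}v_{n+1}=(I-\operatorname{prox}_{\frac\gamma\lambda f_1})\big(D(x_n-\gamma\nabla f_2(x_n))+(I-\lambda DD^T)v_n\big),\\ x_{n+1}=x_n-\gamma\nabla f_2(x_n)-\lambda D^Tv_{n+1},\end{cases}\tag{1.3}$$
where $\operatorname{prox}_f(z)$ is the minimizer of $f+\frac12\|\cdot-z\|^2$. The same method appears in [2, 3]. Wen, Yue, Tang and Peng [4] replaced $\gamma,\lambda$ by sequences $\gamma_n,\lambda_n$, and reported faster CT reconstruction with a self-adaptive $\gamma_n$. Their Theorem 3.3 asserts convergence whenever the parameters stay in compact parts of the usual ranges. However, the fixed points of (1.3) depend on $\gamma/\lambda$, and the assertion fails for a scalar Lasso problem (Example 5.1).

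This raises the question of how fast the stepsizes may change. The general convergence theorems known to us for splitting methods with moving fixed points [5–8] require at least that the changes be summable. Such a condition forces the stepsizes to converge and limits the total amount of adaptation. Our answer, summarized in Table 1, is that the true condition depends on the geometry of the regularizer.

**Table 1.** Necessary and sufficient conditions on a nonincreasing bound $\delta_n$ for $|\gamma_n-\gamma_{n-1}|+|\lambda_n-\lambda_{n-1}|$, when $X^*$ is bounded.

| Class of problems | Contains (1.2) with | Condition |
|---|---|---|
| piecewise linear-quadratic | Lasso, anisotropic TV | $\delta_n\to0$ |
| Lipschitz error bound | polyhedral norms and some curved ones | $\sum\delta_n^2<\infty$ |
| semialgebraic | group Lasso, isotropic TV | $\sum\delta_n^p<\infty$ for all $p>1$ |
| all | any norm | $\sum\delta_n<\infty$ |

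The distance from $x_n$ to $X^*$ tends to zero as soon as $\delta_n\to0$. The four classes differ in how far the iterates can drift along $X^*$. Sufficiency in the last row is a standard quasi-Fejér argument. To our knowledge the other seven implications are new. The most delicate is necessity in the last row, where a norm on $\mathbb R^8$ is built against any nonsummable bound, such as $\delta_n=1/(n\log(n+1))$.

Section 2 recalls the algorithm and states the results. Section 3 proves sufficiency. Section 4 compares the results with those for other algorithms. Section 5 gives the examples that prove necessity.

## 2 Fixed point algorithms with dynamic stepsize

The primal iterates of (1.3) do not change if $(f_1,f_2,\gamma)$ is replaced by $(\beta f_1,\beta f_2,\gamma/\beta)$, or if $(D,f_1,\lambda,v)$ is replaced by $(D/t,f_1(t\,\cdot),t^2\lambda,v/t)$ with $t>0$. We therefore assume throughout that $\beta=1$ and $\|D\|\le1$. We write
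$$\rho_n=\gamma_n/\lambda_n,\qquad M_n=I-\lambda_nDD^T,\qquad \Delta a_n=a_n-a_{n-1},\qquad t_+=\max\{t,0\}.$$

> **Algorithm 1** (PDFP²O$_{DS}$ with relaxation [4, Algorithms 5 and 6]). Choose $x_0\in\mathbb R^l$ and $v_0\in\mathbb R^m$. For $n\ge0$ set
> $$\begin{aligned}\tilde v_n&=(I-\operatorname{prox}_{\rho_nf_1})\big(D(x_n-\gamma_n\nabla f_2(x_n))+M_nv_n\big),\\ \tilde x_n&=x_n-\gamma_n\nabla f_2(x_n)-\lambda_nD^T\tilde v_n,\\ (x_{n+1},v_{n+1})&=\alpha_n(x_n,v_n)+(1-\alpha_n)(\tilde x_n,\tilde v_n).\end{aligned}$$

The parameters are always assumed to be *admissible*, meaning that
$$0<\inf\gamma_n\le\sup\gamma_n<2,\qquad 0<\inf\lambda_n\le\sup\lambda_n\le1,\qquad 0\le\inf\alpha_n\le\sup\alpha_n<1.$$
Put $y_n=\tilde v_n/\rho_n$, and let $w_n$ be the value of the proximity operator at step $n$. Then
$$y_n\in\partial f_1(w_n),\qquad w_n=D\tilde x_n+M_n(v_n-\tilde v_n),\qquad \tilde x_n=x_n-\gamma_n(\nabla f_2(x_n)+D^Ty_n).\tag{2.1}$$

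The optimality conditions of (1.1) are $0\in K(x,y)$, where
$$K(x,y)=\{\nabla f_2(x)+D^Ty\}\times(\partial f_1^*(y)-Dx).$$
Their solutions are the saddle points of the Lagrangian. They form a product $S=X^*\times Y^*$, where $Y^*$ is nonempty, closed and contained in the ball of radius $L$.

Step $n$ fixes $(x,v)$ exactly when $(x,v/\rho_n)\in S$. Different steps therefore need not have a common fixed point, although the estimate (3.27) of [4] uses one.

**Definition 2.1.** Let
$$\omega(r)=\sup\{\operatorname{dist}(z,S):\ K(z)\text{ contains a vector of norm at most }r\}.$$
Problem (1.1) has an *error bound of order* $\theta\in(0,1]$ if $\omega(r)=O(r^\theta)$ as $r\downarrow0$. An error bound of order one is called *Lipschitz*.

**Definition 2.2.** A finite function is *piecewise linear-quadratic* (PLQ) if the space is a finite union of closed polyhedra on each of which the function is a polynomial of degree at most two. Problem (1.1) is PLQ, or semialgebraic, if both $f_1$ and $f_2$ are.

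**Definition 2.3.** A positive sequence $(\delta_n)$ is *safe* for a class of problems if $x_n$ converges to a solution for every problem in the class, every starting point, and all admissible parameters with $|\Delta\gamma_n|+|\Delta\lambda_n|\le\delta_n$.

**Theorem 2.1.** *Let $(\delta_n)$ be positive and nonincreasing. Among the problems (1.1) with bounded $X^*$, the sequence $(\delta_n)$ is safe*

*(a) for the PLQ problems if and only if $\delta_n\to0$;*

*(b) for the problems with a Lipschitz error bound if and only if $\sum\delta_n^2<\infty$;*

*(c) for the semialgebraic problems if and only if $\sum\delta_n^p<\infty$ for every $p>1$;*

*(d) for all problems if and only if $\sum\delta_n<\infty$.*

*Each statement remains true if the class is restricted to problems (1.2) with $l\le2$ and $m\le8$.*

For the first two classes we can also characterize individual parameter sequences. Here $X^*$ may be unbounded.

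**Theorem 2.2.** *Fix admissible parameters with $\Delta\lambda_n\to0$. Then $x_n$ converges to a solution from every starting point*

*(a) for every PLQ problem if and only if $\Delta\rho_n\to0$;*

*(b) for every problem with a Lipschitz error bound if and only if $\sum(\Delta\rho_n)^2<\infty$.*

*Statement (a) also holds for the class of problems with a unique solution.*

## 3 Convergence analysis

### 3.1 General convergence

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We use the following published facts.

- If the graph of a set-valued map $G$ is a finite union of polyhedra, then for some $\kappa$ and all small $k$, every point of $G(k)$ is within $\kappa\|k\|$ of $G(0)$ (Robinson [13]). The subdifferential of a convex PLQ function has such a graph [14, Proposition 12.30].
- A semialgebraic function on $(0,r_0)$ that tends to $0$ at $0$ is $O(r^\theta)$ for some $\theta>0$ [15].
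- The distance to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities (Hoffman [16]).

**Lemma 3.1.** *(i) If $X^*$ is bounded, then $\omega(r)\to0$ as $r\downarrow0$.*

*(ii) A PLQ problem has a Lipschitz error bound.*

*(iii) A semialgebraic problem with bounded $X^*$ has an error bound of some order.*

*Proof.* Let $k\in K(x,y)$ with $\|k\|\le r$. Then $y\in\partial f_1(w)$ for some $w$ with $\|w-Dx\|\le r$, and $\|y\|\le L$. For $x^*\in X^*$, the subgradient inequalities at $x$ and $w$ give
$$F(x)-F(x^*)\le r(\|x-x^*\|+2L).$$
A finite convex function with a nonempty bounded set of minimizers grows at least linearly. So for small $r$ these pairs $(x,y)$ lie in a fixed bounded set. Since $K$ has a closed graph, (i) follows.

For (ii), apply Robinson's theorem to $K^{-1}$. In case (iii), $\omega$ is finite and semialgebraic near $0$, and it tends to $0$ by (i). ∎

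Define
$$P_n=\lambda_nI-\tfrac12\lambda_n^2DD^T,\qquad \|v\|_{P}^2=\langle v,Pv\rangle,\qquad r_n^2=\|\tilde x_n-x_n\|^2+\|\tilde v_n-v_n\|^2.$$
Then $\frac12\lambda_nI\preceq P_n\preceq I$ and $\|P_n-P_{n-1}\|\le|\Delta\lambda_n|$. The next lemma is a form of the basic estimate of [1]. The metric $P_n$ allows the endpoint $\lambda_n\|D\|^2=1$.

**Lemma 3.2.** *There is $c_*>0$ such that, for all $n$ and all $(x^*,y^*)\in S$,*
$$\|x_{n+1}-x^*\|^2+\|v_{n+1}-\rho_ny^*\|_{P_n}^2\le\|x_n-x^*\|^2+\|v_n-\rho_ny^*\|_{P_n}^2-c_*r_n^2.\tag{3.1}$$

*Proof.* Drop the index $n$. Put $a=x-x^*$, $b=v-\rho y^*$ and $g=\nabla f_2(x)-\nabla f_2(x^*)$, and define $\tilde a,\tilde b$ in the same way from $\tilde x,\tilde v$. Then
$$a-\gamma g=\tilde a+\lambda D^T\tilde b.\tag{3.2}$$
By (2.1) and monotonicity of $\partial f_1$,
$$2\langle\tilde b,D\tilde a\rangle\ge2\langle\tilde b,M(\tilde b-b)\rangle=\|\tilde b\|_M^2-\|b\|_M^2+\|\tilde b-b\|_M^2.$$
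Taking squared norms in (3.2) therefore gives
$$\|a-\gamma g\|^2\ge\|\tilde a\|^2+\lambda\|\tilde b\|^2-\lambda\|b\|_M^2+\lambda\|\tilde b-b\|_M^2.$$
Since $\langle g,a\rangle\ge\|g\|^2$, the left side is at most $\|a\|^2-\gamma(2-\gamma)\|g\|^2$. Hence
$$\begin{aligned}&\|a\|^2+\|b\|_P^2-\|\tilde a\|^2-\|\tilde b\|_P^2\\&\qquad\ge\gamma(2-\gamma)\|g\|^2+\tfrac{\lambda^2}2\big(\|D^Tb\|^2+\|D^T\tilde b\|^2\big)+\lambda\|\tilde b-b\|_M^2.\end{aligned}$$
The right side is at least $cr^2$, by (3.2) and the identity $\|\tilde b-b\|^2=\|\tilde b-b\|_M^2+\lambda\|D^T(\tilde b-b)\|^2$. Convexity of the squared norms now gives (3.1) with $c_*=c(1-\sup\alpha_n)$. ∎

We measure the distance to the current fixed point set by
$$e_n=\min_{y^*\in Y^*}\|v_n-\rho_ny^*\|_{P_n},\qquad d_n^2=\operatorname{dist}(x_n,X^*)^2+e_n^2,\qquad \hat d_n=\min\{d_n,1\}.$$

**Lemma 3.3.** *For every $x^*\in X^*$,*
$$\|x_{n+1}-x^*\|^2+e_{n+1}^2\le\|x_n-x^*\|^2+e_n^2-c_*r_n^2+\varepsilon_n,\tag{3.3}$$
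*where, with $C$ independent of $x^*$,*
$$\varepsilon_n=C\big(|\Delta\lambda_{n+1}|\hat d_n^2+|\Delta\rho_{n+1}|\hat d_n+|\Delta\rho_{n+1}|^2\big).$$
*Moreover,*
$$d_n\le C\omega(Cr_n)+Cr_n.\tag{3.4}$$

*Proof.* Since $\|\tilde v_n\|\le L\rho_n$, the sequence $(v_n)$ is bounded. Let $y^*$ attain $e_n$, and put $b=v_{n+1}-\rho_ny^*$. Applying (3.1) at the point of $X^*$ nearest to $x_n$ gives $\|b\|_{P_n}\le d_n$. Thus $\|b\|\le C\hat d_n$. Also
$$e_{n+1}^2\le\|b-\Delta\rho_{n+1}y^*\|_{P_{n+1}}^2\le\|b\|_{P_n}^2+|\Delta\lambda_{n+1}|\|b\|^2+2L|\Delta\rho_{n+1}|\|b\|+L^2|\Delta\rho_{n+1}|^2.$$
Because $S$ is a product, (3.1) applies to this $y^*$ and any $x^*\in X^*$. This proves (3.3).

By (2.1), the vector $((x_n-\tilde x_n)/\gamma_n,\ w_n-Dx_n)$ belongs to $K(x_n,y_n)$ and has norm at most $Cr_n$. Together with $\|v_n-\rho_ny_n\|\le r_n$, this gives (3.4). ∎

**Theorem 3.1.** *Suppose that $\omega(r)\to0$ as $r\downarrow0$, and that $\Delta\lambda_n\to0$ and $\Delta\rho_n\to0$. Then $d_n\to0$ and $r_n\to0$. In particular,*
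$$\operatorname{dist}((x_n,y_n),S)\to0\quad\text{and}\quad w_n-Dx_n\to0.$$
*If also*
$$\sum(\varepsilon_n-c_*r_n^2)_+<\infty,\tag{3.5}$$
*then $x_n$ converges to a solution. Condition (3.5) holds when $\sum(|\Delta\lambda_n|+|\Delta\rho_n|)<\infty$.*

*Proof.* By (3.3), $d_{n+1}^2\le d_n^2-c_*r_n^2+\varepsilon_n$, and $\varepsilon_n\to0$. Fix $\eta>0$. By (3.4) there is $\eta'>0$ such that $d_n\ge\eta$ implies $c_*r_n^2\ge2\eta'$.

For large $n$ we have $\varepsilon_n\le\min\{\eta',\eta^2\}$. Then $d_{n+1}^2\le d_n^2-\eta'$ if $d_n\ge\eta$, and $d_{n+1}^2\le2\eta^2$ otherwise. So eventually $d_n^2\le2\eta^2$. Hence $d_n\to0$, and $c_*r_n^2\le d_n^2+\varepsilon_n\to0$.

Under (3.5), inequality (3.3) shows that $\|x_n-x^*\|^2+e_n^2$ converges for every $x^*\in X^*$. So $(x_n)$ has a cluster point, which lies in $X^*$. Taking this point as $x^*$ and using $e_n\to0$ proves convergence. The last assertion follows from the formula for $\varepsilon_n$. ∎

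### 3.2 Convergence without summability for special cases

**Theorem 3.2.** *The sequence $(x_n)$ converges to a solution in each of the following cases.*

*(i) The problem has a Lipschitz error bound, $\Delta\lambda_n\to0$, and $\sum|\Delta\rho_n|^2<\infty$.*

*(ii) The problem has an error bound of order $\theta$, and $\sum(|\Delta\lambda_n|+|\Delta\rho_n|)^p<\infty$ for $p=2/(2-\theta)$.*

*Proof.* The first part of Theorem 3.1 applies. Inequality (3.4) gives $r_n^2\ge c\hat d_n^{2/\theta}$, with $\theta=1$ in case (i). In that case Young's inequality gives, for large $n$,
$$\varepsilon_n\le c_*r_n^2+C|\Delta\rho_{n+1}|^2.$$
In case (ii), put $t_n=|\Delta\lambda_{n+1}|+|\Delta\rho_{n+1}|$. The exponent $p\le2$ is conjugate to $2/\theta$, so
$$\varepsilon_n\le Ct_n\hat d_n+Ct_n^2\le c_*r_n^2+Ct_n^p.$$
In both cases (3.5) holds. ∎

For PLQ problems we will not use (3.5). Instead we show that the motion along the solution set always points towards a fixed ball. Put
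$$\mathcal A=\operatorname{aff}X^*,\qquad Jx=(x,Dx),\qquad \Phi(x,w)=f_2(x)+f_1(w),$$
and let $V$ be the subspace parallel to $\mathcal A$.

**Lemma 3.4.** *Let the problem be PLQ with $V\ne\{0\}$. There are $\eta>0$ and a ball $B=\{\xi\in\mathcal A:\|\xi-\bar\xi\|\le R\}$, with $\bar\xi\in X^*$ and $R>0$, such that every point of $B$ minimizes $\phi_h(\xi):=\Phi(J\xi+h)$ over $\mathcal A$ whenever $\|h\|\le\eta$.*

*Proof.* Cover $\mathbb R^{l+m}$ by finitely many closed polyhedra $C_i$ on which $\Phi$ equals a polynomial $Q_i$ of degree at most two. The sets $\{\xi\in\mathcal A:J\xi\in C_i\}$ are closed, so their boundaries in $\mathcal A$ are nowhere dense. Choose $\bar\xi$ in the relative interior of $X^*$ and outside all these boundaries.

Call $C_i$ *active* if it contains $J\bar\xi$. For small $R$ and $\eta$, the ball $B$ lies in $X^*$, every active piece contains $JB$, and $JB+h$ meets only active pieces when $\|h\|\le\eta$.

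Let $C_i$ be active. The polynomial $Q_i$ is convex on $C_i$, hence on $\operatorname{aff}C_i$. It is constant on $JB$, hence on $J\mathcal A$. A finite convex function that is constant on a line is constant on each parallel line. So the restriction of $Q_i$ to $\operatorname{aff}C_i$ is invariant under translations by $JV$.

It follows that $\phi_h$ takes only finitely many values on $B$, at most one for each piece. By continuity it is constant on $B$. Thus $\bar\xi$ is a local minimizer of the convex function $\phi_h$, and all points of $B$ are global minimizers. ∎

**Theorem 3.3.** *If the problem is PLQ, $\Delta\lambda_n\to0$ and $\Delta\rho_n\to0$, then $x_n$ converges to a solution.*

*Proof.* By Lemma 3.1(ii), the first part of Theorem 3.1 applies. This settles the case $V=\{0\}$. Otherwise let $\xi_n$ be the projection of $x_n$ onto $\mathcal A$. Then $x_n-\xi_n$, $\Delta\xi_n$ and $h_n:=(x_n,w_n)-J\xi_n$ all tend to zero.

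The vector $(\nabla f_2(x_n),y_n)$ is a subgradient of $\Phi$ at $J\xi_n+h_n$. By Lemma 3.4, for large $n$ and all $\xi\in B$,
$$\langle\nabla f_2(x_n)+D^Ty_n,\ \xi-\xi_n\rangle\le\phi_{h_n}(\xi)-\phi_{h_n}(\xi_n)\le0.$$
Since $\xi-\xi_n\in V$, (2.1) gives $\langle\Delta\xi_{n+1},\xi-\xi_n\rangle\ge0$. Minimizing over $\xi\in B$ yields
$$\langle\Delta\xi_{n+1},\xi_n-\bar\xi\rangle\le-R\|\Delta\xi_{n+1}\|.$$
Once $\|\Delta\xi_{n+1}\|\le R$, we obtain
$$\|\xi_{n+1}-\bar\xi\|^2\le\|\xi_n-\bar\xi\|^2-R\|\Delta\xi_{n+1}\|.$$
So $(\xi_n)$ has finite length. Hence $(x_n)$ converges, and its limit lies in $X^*$. ∎

The last step is the classical argument for Fejér sequences relative to a set with interior [17, Chapter 5].

For admissible parameters, $|\Delta\rho_n|\le C(|\Delta\gamma_n|+|\Delta\lambda_n|)$. Therefore Lemma 3.1 and Theorems 3.1–3.3 prove all the sufficiency statements of Theorems 2.1 and 2.2.

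## 4 Connections to other algorithms

### 4.1 Splitting methods with variable stepsize

If $\lambda_nDD^T=I$, then $M_n=0$, and (2.1) becomes
$$\tilde x_n=\operatorname{prox}_{\gamma_nf_1\circ D}(x_n-\gamma_n\nabla f_2(x_n)).$$
Algorithm 1 is then forward-backward splitting, which needs no restriction on $\Delta\gamma_n$ [9]. The restrictions in Table 1 come from the stored term $M_nv_n$.

Liang, Fadili and Peyré [5, 6] treat a nonstationary iteration as a summable perturbation of a stationary one. For Douglas–Rachford splitting with relaxation bounded away from zero, their hypothesis is $\sum|\gamma_n-\gamma|<\infty$.

Lorenz and Tran-Dinh [7] and Atenas, Bauschke, Dao and Tam [8] modify the iteration so that it follows the moving fixed points, and assume stepsizes of summable variation. Linear rates for that framework under an error bound are proved in [10]. The analogous modification here would multiply $v_{n+1}$ by $\rho_{n+1}/\rho_n$. The nonstationary Loris–Verhoeven method of [11] is of this kind, and it is analyzed there with prescribed decreasing stepsizes under strong convexity.

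Our results concern the unmodified iteration. The summable case of Theorem 3.1 is an argument of the variable metric quasi-Fejér type [12].

### 4.2 Self-adaptive stepsizes

The results of Section 3 hold for every parameter sequence that meets their conditions, including sequences computed from the iterates. Let $\hat\gamma_n$ be any proposed stepsize, such as the value $f_2(x_n)/\|\nabla f_2(x_n)\|^2$ used in [4], truncated to a compact subinterval of $(0,2)$ that contains $\gamma_0$. Keep $\lambda_n$ fixed, and let $\gamma_n$ be the point of $[\gamma_{n-1}-\delta_n,\gamma_{n-1}+\delta_n]$ nearest to $\hat\gamma_n$.

For the anisotropic TV model tested in [4], this method converges for any $\delta_n\to0$. For isotropic TV with $\ker A\cap\ker D=\{0\}$, it converges with $\delta_n=C/n$. In both cases the stepsize may cross its whole interval infinitely often. The necessity statements of Theorem 2.1 concern classes of problems, and we do not determine the threshold for isotropic TV alone.

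## 5 Counterexamples

### 5.1 Two problems that test every parameter sequence

**Example 5.1.** Let $l=m=1$, $D=\frac12$, $f_1=4|\cdot|$ and $f_2(x)=\frac12(x-1)^2$. Then $S=\{(0,2)\}$. We claim that $x_n\to0$ implies $\Delta\rho_n\to0$.

Indeed, $x_n\to0$ gives $\tilde x_n\to0$, and then $y_n\to2$ by (2.1). Since $2$ is interior to $\partial f_1(0)=[-4,4]$, we have $w_n=0$ for large $n$. As $M_n\ge\frac34$, (2.1) gives $v_n-\tilde v_n\to0$. Hence also $v_{n+1}-\tilde v_n\to0$, and so $\Delta\tilde v_n\to0$. Finally $\tilde v_n-2\rho_n\to0$, which proves the claim.

This gives necessity in Theorem 2.2(a). Taking $\gamma_n=1+(-1)^n\eta$ with small $\eta>0$, $\lambda_n=1$ and $\alpha_n=\frac12$ gives necessity in Theorem 2.1(a), and contradicts [4, Theorem 3.3].

**Example 5.2.** Let $l=1$, $Dx=(-x,0)$ and $f_2(x)=\frac12(1-x)_+^2$. Let $f_1$ be the support function of
$$Z=\{(t,s):\tfrac12(s-1)^2\le t\le1\}.$$
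Then $X^*=[1,\infty)$ and $Y^*=\{(0,1)\}$. At a point of $Z$ with $t<1$, every normal vector has the form $\mu(-1,s-1)$ with $\mu\ge0$.

Suppose that $k=(k_0,k_1,k_2)\in K(x,(t,s))$ and $\|k\|\le\frac14$. Then $(1-x)_++t=|k_0|$ and $(k_1-x,k_2)=\mu(-1,s-1)$. It follows that $\mu\ge\frac12$ and $|s-1|\le2|k_2|$. So the problem has a Lipschitz error bound.

Start at $x_0=1$ and write $y_n=(t_n,s_n)\in Z$. Then $x_{n+1}=x_n+(1-\alpha_n)\gamma_nt_n$. Suppose that $(x_n)$ converges. Then $\sum t_n<\infty$, so $(s_n-1)\in\ell^2$. For large $n$ we have $w_n=\mu_n(-1,s_n-1)$, and $(\mu_n)$ is bounded by (2.1). Thus the second coordinates $w_n''$ of $w_n$ are square summable.

The second coordinates in (2.1) satisfy $v_n''=\rho_ns_n+w_n''$, and so $v_{n+1}''=\rho_ns_n+\alpha_nw_n''$. Hence
$$\rho_{n+1}s_{n+1}-\rho_ns_n=\alpha_nw_n''-w_{n+1}''.$$
Since $(s_n-1)\in\ell^2$, we conclude that $(\Delta\rho_n)\in\ell^2$. This completes the proof of Theorem 2.2.

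### 5.2 Drift along a segment of solutions

The remaining examples share one construction. Let $Y$ be a compact convex set with nonempty interior. Let $\psi_+,\psi_-:Y\to[0,1]$ be continuous convex functions with a common zero, and put
$$Z=\{(t^+,t^-,s):\ s\in Y,\ \psi_\pm(s)\le t^\pm\le1\}.$$
For $x=(x^+,x^-)\in\mathbb R^2$ and $w=(w^+,w^-,w^0)$, define
$$\begin{aligned}N_0(w^+,w^-)&=\max\{|w^++w^-|,\ 4|w^+-w^-|\},\\ f_1(w)&=N_0(w^+,w^-)+\max_Z\big|w^+(1-t^+)+w^-(1-t^-)+\langle w^0,s\rangle\big|,\\ Dx&=(x^+,x^-,0),\qquad f_2(x)=\tfrac14(x^++x^--12)^2.\end{aligned}\tag{5.1}$$
The function $f_1$ is a norm, so this problem has the form (1.2).

With $\Sigma=x^++x^-$ we have $F(x)\ge2|\Sigma|+\frac14(\Sigma-12)^2\ge20$. Examining equality gives
$$X^*=\{x:\ x^++x^-=8,\ |x^+-x^-|\le2\}\subset[3,5]^2.$$
For $w$ near $DX^*$, the absolute value in the maximum over $Z$ can be dropped, and $w^\pm>0$. Every $y\in\partial f_1(w)$ then has the form
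$$\begin{gathered}y=(1-\psi_+(s)+\zeta^+,\ 1-\psi_-(s)+\zeta^-,\ s),\\ \zeta\in\partial N_0(w^+,w^-),\qquad s\in\operatorname*{argmin}_Y\{w^+\psi_++w^-\psi_--\langle w^0,\cdot\rangle\}.\end{gathered}\tag{5.2}$$

From now on we take $\lambda_n=\frac12$, $\alpha_n=0$ and an arbitrary starting point. Let $s_n$ be the last block of $y_n$. For an interval $I$ of indices, put
$$G(I)=\sum_{n\in I}\gamma_n\big(\psi_+(s_n)-\psi_-(s_n)\big).$$

**Lemma 5.1.** *Suppose that $\Delta\gamma_n\to0$.*

*(i) For large $n$ we have $s_n\in Y$, and there is $\Psi_n=\mu_n^+\psi_++\mu_n^-\psi_-$ with $\mu_n^\pm\in[1,3]$ such that*
$$\langle\gamma_{n-1}s_{n-1}-\gamma_ns_n,\ s-s_n\rangle\le\Psi_n(s)-\Psi_n(s_n)\qquad\text{for all }s\in Y.\tag{5.3}$$

*(ii) Suppose that, for some $c>0$, there are arbitrarily late intervals with $G(I)\ge c$ and arbitrarily late intervals with $G(I)\le-c$. Then $(x_n)$ does not converge.*

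*Proof.* By Lemma 3.1(i) and Theorem 3.1, $w_n-Dx_n\to0$ and $\operatorname{dist}(w_n,DX^*)\to0$. So for large $n$, (5.2) applies and $\mu_n^\pm:=w_n^\pm/2\in[1,3]$. The last block of (2.1) reads $w_n^0=2(\gamma_{n-1}s_{n-1}-\gamma_ns_n)$. This proves (i).

For $\chi_n=x_n^+-x_n^-$, (2.1) and (5.2) give
$$\chi_{n+1}=\chi_n+\gamma_n\big(\psi_+(s_n)-\psi_-(s_n)\big)-\gamma_n(\zeta_n^+-\zeta_n^-).$$
Suppose that $\chi_n$ has a nonpositive limit. Eventually $w_n^+-w_n^-\le1$, so the linear piece $4(w^+-w^-)$ of $N_0$ is inactive and $\zeta_n^+\le\zeta_n^-$. Then $\chi_n$ rises by at least $c$ across arbitrarily late intervals, a contradiction. A nonnegative limit is excluded symmetrically. ∎

**Theorem 5.1.** *Let $q\ge2$ be an integer and $p=q/(q-1)$. In (5.1) take $Y=[0,2]$ and $\psi_\pm(s)=\frac1q(\pm(s-1))_+^q$. This problem is semialgebraic, and it has a Lipschitz error bound if $q=2$.*

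*If $(\delta_n)$ is positive and nonincreasing with $\sum\delta_n^p=\infty$, then there are $\gamma_n\in[\frac34,\frac54]$ with $|\Delta\gamma_n|\le\delta_n$ for which $(x_n)$ does not converge.*

*Proof.* The data are semialgebraic, and $Y^*=\{(2,2,1)\}$.

*The error bound.* Let $q=2$ and let $k\in K(x,y)$ be small. By Lemma 3.1(i), $(x,y)$ is near $S$. Thus (5.2) holds for some $w$ with $\|w-Dx\|\le\|k\|$, and $w^0=w^+\psi_+'(s)+w^-\psi_-'(s)$. So $|s-1|$ and $\psi_\pm(s)$ are at most $\|k\|$.

It follows that $(x,\zeta)$ has residual $O(\|k\|)$ for the PLQ problem with nonsmooth term $N_0$, linear map $I$ and smooth term $f_2(x)+x^++x^-$. The saddle points of that problem are $X^*\times\{(1,1)\}$. Lemma 3.1(ii) now gives $\operatorname{dist}((x,y),S)=O(\|k\|)$.

*The stepsizes.* After decreasing $(\delta_n)$, we may also assume that $\delta_n\le\frac14$ and $\delta_n\to0$. Split the positive integers into consecutive intervals $J_1,J_2,\dots$, each as short as possible subject to $\sum_{J_j}\delta_n\ge\frac14$. These sums are at most $\frac12$, and the lengths $|J_j|$ are nondecreasing. On $J_{j+1}$ we have $\delta_n\le1/|J_j|$, so
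$$\sum_{J_{j+1}}\delta_n^p\le|J_j|^{1-p}.\tag{5.4}$$

Group the intervals into *cycles* of $N+1$ consecutive intervals, where $N$ will depend only on $q$. Put $a_k=|J|^{1-p}$, where $J$ is the first interval of cycle $k$. By (5.4) and monotonicity, $\sum a_k=\infty$. Group the cycles into consecutive finite *blocks*, each with $\sum a_k\ge1$, and give the blocks alternating signs.

Set $\gamma_0=1$. In each cycle of a positive block, lower the stepsize by $\frac14$ over the first interval, and raise it by $\frac1{4N}$ over each of the other $N$ intervals. Within each interval make the changes proportional to $\delta_n$. In negative blocks reverse all directions. The changes are at most $\delta_n$ on the first interval of a cycle and at most $\delta_n/N$ on the others.

*The drift.* Here the constants depend only on $q$. By Theorem 3.1, $\eta_n:=\gamma_n(s_n-1)\to0$. For large $n$, (5.3) becomes
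$$-\Delta\eta_n-\Delta\gamma_n=g_n:=\Psi_n'(s_n).\tag{5.5}$$
The number $g_n$ has the sign of $\eta_n$, and $c|\eta_n|^{q-1}\le|g_n|\le C|\eta_n|^{q-1}$.

Consider a late positive block $I$. On the first interval $J$ of a cycle $k$ in this block, (5.5) gives $\sum_Jg_n\ge\frac18$. By Hölder's inequality,
$$\sum_J\gamma_n\psi_+(s_n)\ge c\sum_J(g_n)_+^p\ge ca_k.$$
To bound the opposite term, put $b_n=(-\eta_n)_+$. Convexity, (5.5) and Young's inequality give
$$\tfrac12(b_n^2-b_{n-1}^2)\le-b_n\Delta\eta_n=b_n(g_n+\Delta\gamma_n)\le-cb_n^q+C(\Delta\gamma_n)_+^p.$$
By (5.4), the sum of $(\Delta\gamma_n)_+^p$ over cycle $k$ is at most $N^{1-p}a_k$. Also $\gamma_n\psi_-(s_n)\le Cb_n^q$. Summing over the block gives
$$G(I)\ge(c-CN^{1-p})\sum_{k\text{ in the block}}a_k-o(1).$$
Fix $N$ with $CN^{1-p}\le c/2$. Then $G(I)\ge c/4$ on late positive blocks. In the same way $G(I)\le-c/4$ on late negative blocks. Lemma 5.1(ii) applies. ∎

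The case $q=2$ proves necessity in Theorem 2.1(b). If $(\delta_n)\notin\ell^{p_0}$ for some $p_0>1$, choose $q$ with $q/(q-1)\le p_0$. This proves necessity in Theorem 2.1(c).

### 5.3 Necessity of summable variation

By Theorem 2.1(c), no semialgebraic example with bounded $X^*$ can defeat $\delta_n=1/n$. We therefore use a different mechanism, which works however slowly the stepsize moves.

When $\Psi_n=0$, (5.3) reduces to the *free motion*
$$s_n^\circ=\operatorname{proj}_Y(\gamma_{n-1}s_{n-1}^\circ/\gamma_n).$$
On a box, in logarithmic coordinates, this is a family of stop operators with a common input. The ability of such a family to store the turning values of its input is classical in the theory of hysteresis [18]. We use it to steer six coordinates with the single number $\gamma_n$. Write $\mathbf 1=(1,\dots,1)\in\mathbb R^6$.

**Lemma 5.2.** *Let $Y=\prod_{i=1}^6[1,e^{i\epsilon}]$ with $\epsilon>0$ small enough. There are a nonempty open set $U\subset Y$, a unit vector $a$ and $c_0>0$ with the following property.*

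*For every $z\in U$ there are seven turning values in $[\frac12,\frac34]$ such that, if the stepsize starts at $1$ and moves monotonically to each of them in turn, in steps of any size, then the free motion from $\mathbf 1$ ends at $z$. Every point $s$ of this motion satisfies*
$$\langle a,z-s\rangle\ge c_0\|z-s\|.\tag{5.6}$$

*Proof.* Write $\gamma=e^{-\epsilon u}$, and write the $i$th coordinate of $s$ as $e^{\epsilon\sigma_i}$. A step of the free motion adds $\Delta u$ to each $\sigma_i$ and truncates the result to $[0,i]$.

Put $\pi_i=\sigma_i-\sigma_{i-1}$ with $\sigma_0=0$, and regard $\pi_1,\dots,\pi_6$ as the contents of six cups of capacity one. They are initially empty. Raising $u$ pours into the first cup that is not full, and lowering $u$ drains the first cup that is not empty. Indeed, these rules change the total content of the first $i$ cups exactly as prescribed for $\sigma_i$.

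Let $H(\pi)=\pi_1-\pi_2+\pi_3$. Let $U$ consist of the points $z$ whose cup contents $b$ lie in $(0,1)^6$ and satisfy $H(b)>\frac32$. This set is nonempty and open.

To reach $z$, first move $\gamma$ to $\frac12$, which fills all the cups. Then change $u$ successively by
$$-(6-b_6),\quad 4+b_5,\quad -(4-b_4),\quad 2+b_3,\quad -(2-b_2),\quad b_1.$$
These moves set cups $6,5,\dots,1$ in turn to their target contents, without disturbing the cups already set. The turning values lie in $[\frac12,\frac12e^{6\epsilon}]\subset[\frac12,\frac34]$.

Before the last move, at least one of $\pi_1=0$, $\pi_2=1$, $\pi_3=0$ holds at all times, so $H\le1$. Take $a=\frac13(2,-2,1,0,0,0)$. Uniformly on $Y$,
$$3\langle a,s\rangle=1+\epsilon H+O(\epsilon^2).$$
For small $\epsilon$ this gives $\langle a,z-s\rangle\ge\epsilon/12$ before the last move. During the last move, $s=tz$ with $t\le1$, and so
$$\langle a,z-s\rangle=\|z-s\|\,\langle a,z\rangle/\|z\|,\qquad \langle a,z\rangle\ge\tfrac14.$$
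Since $Y$ is bounded, (5.6) follows in both cases. ∎

**Theorem 5.2.** *Let $\delta_n>0$ and $\sum\delta_n=\infty$. There are a problem (5.1) with $m=8$ and stepsizes $\gamma_n\in[\frac12,1]$ with $|\Delta\gamma_n|\le\delta_n$ for which $(x_n)$ does not converge.*

The proof cuts pieces off $Y$ one at a time, with rapidly decreasing penalties. Successive cuts of a convex set are also used, for another purpose, in [19]. Here a visit to a cut of depth $h_k$ produces a drift of order $h_k^2$, and six dimensions leave enough room to have $\sum h_k^2=\infty$.

*Proof.* Take $Y$ from Lemma 5.2 with $\operatorname{diam}Y\le\frac14$. Then $\|s\|\le3$ on $Y$.

*Step 1: the cuts.* Choose a closed ball in $U$ with centre $o$ and radius $R>0$. For small $c_1\in(0,1]$ there are unit vectors $\nu_1,\nu_2,\dots$ with
$$\|\nu_k-a\|\le c_0,\qquad \|\nu_k-\nu_j\|\ge c_1j^{-1/4}\quad(j<k).$$
They can be chosen one at a time. The excluded parts of the five-dimensional sphere have total measure at most $Cc_1^5\sum j^{-5/4}$, which is less than the measure of $\{\nu:\|\nu-a\|\le c_0\}$ on the sphere.

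Put
$$z_k=o+R\nu_k,\qquad h_k=\tfrac12Rc_1^2k^{-1/2},\qquad \varphi_k(s)=\langle\nu_k,s-z_k\rangle+h_k,$$
$$Y_k=\{s\in Y:\ \varphi_j(s)\le0\text{ for all }j<k\}.$$
Then $\varphi_k\le1$ on $Y$. Let $s$ be a point of the free motion to $z_k$, and let $j<k$. By (5.6), $\langle\nu_j,z_k-s\rangle\ge0$. Therefore
$$\varphi_j(s)\le\varphi_j(z_k)=h_j-\tfrac12R\|\nu_j-\nu_k\|^2\le0.$$
So the free motion to $z_k$ stays in $Y_k$. In particular, $\mathbf 1\in Y_k$ for every $k$.

Since $\sum h_k^2=\infty$, we can split the indices $k$ into consecutive finite blocks, each with $\sum h_k^2\ge1$. Give the blocks alternating signs and set
$$\psi_\pm=\sum_{k\text{ of sign }\pm}\tau_k(\varphi_k)_+,$$
with weights $\tau_k>0$ chosen in the next step.

*Step 2: the weights and stepsizes.* The stepsize runs through cycles, each starting and ending at $1$. Suppose that the cycles and weights with index less than $k$ are fixed. Hoffman's bound gives $\kappa_k\in(0,1]$ with
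$$\sum_{j<k}\tau_j(\varphi_j)_+\ge\kappa_k\operatorname{dist}(\cdot,Y_k)\quad\text{on }Y.\tag{5.7}$$
Cycle $k$ has three parts:

1. an *approach* through the seven turning values for $z_k$;
2. a *pause* of $W_k$ iterations at the last turning value;
3. a monotone *return* to $1$.

Throughout the cycle we require $|\Delta\gamma_n|\le\min\{\delta_n,\kappa_k/(7k)\}$. Since $\sum\delta_n=\infty$, the approach and the return can be completed in finitely many iterations. Let $T_k$ be the length of the cycle.

Once the approach is fixed, choose $W_k$ at least as large as its length, and so large that $\tau_k:=h_k/(48W_k)$ satisfies
$$\tau_k\le\kappa_k/12,\qquad \tau_k\le\tau_{k-1}/2,\qquad \tau_kT_{k-1}\le h_{k-1}^2/768.\tag{5.8}$$
The last two conditions are omitted for $k=1$.

The resulting functions $\psi_\pm$ are convex and continuous, take values in $[0,1]$ on $Y$, and vanish at $\mathbf 1$. Also $\Delta\gamma_n\to0$, so (5.3) holds in all late cycles. The part of $\Psi_n$ that comes from the cuts $j\ge k$ is $6\tau_k$-Lipschitz.

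*Step 3: every late cycle ends at $\mathbf 1$.* During the return, $\Delta\gamma_n\ge0$. Put $s=\mathbf 1$ in (5.3) and use $\langle\mathbf 1,s_n-\mathbf 1\rangle\ge\|s_n-\mathbf 1\|$. This gives
$$\gamma_n\|s_n-\mathbf 1\|\le\big(\gamma_{n-1}\|s_{n-1}-\mathbf 1\|-\Delta\gamma_n\big)_+.$$
The stepsize rises by at least $\frac14\ge\operatorname{diam}Y$ during the return, so $s_n=\mathbf 1$ at its end.

*Step 4: $s_n\in Y_k$ throughout a late cycle $k$.* The cycle starts from $\mathbf 1\in Y_k$. Suppose that $s_{n-1}\in Y_k$, and let $s'$ be the projection of $s_n$ onto $Y_k$. Then $\langle s_{n-1}-s_n,s_n-s'\rangle\le0$. By (5.7) and (5.3),
$$\begin{aligned}(\kappa_k-6\tau_k)\|s_n-s'\|&\le\Psi_n(s_n)-\Psi_n(s')\\&\le\langle\gamma_n(s_{n-1}-s_n)-\Delta\gamma_ns_{n-1},\ s_n-s'\rangle\\&\le3|\Delta\gamma_n|\,\|s_n-s'\|.\end{aligned}$$
Since $6\tau_k+3|\Delta\gamma_n|\le\frac{13}{14}\kappa_k$, we get $s_n=s'\in Y_k$.

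*Step 5: the drift.* Let $s_n^\circ$ be the free motion from $\mathbf 1$ during the approach and pause of a late cycle $k$. Both $s_n$ and $s_n^\circ$ lie in $Y_k$, where $\Psi_n$ is $6\tau_k$-Lipschitz. Add (5.3) with $s=s_n^\circ$ to the projection inequality
$$\langle\gamma_{n-1}s_{n-1}^\circ-\gamma_ns_n^\circ,\ s_n-s_n^\circ\rangle\le0.$$
The Cauchy–Schwarz inequality then gives
$$\gamma_n\|s_n-s_n^\circ\|\le\gamma_{n-1}\|s_{n-1}-s_{n-1}^\circ\|+6\tau_k.$$
The approach and pause last at most $2W_k$ iterations, and $\gamma_n\ge\frac12$. So $\|s_n-s_n^\circ\|\le24\tau_kW_k=h_k/2$. During the pause $s_n^\circ=z_k$, and hence $\varphi_k(s_n)\ge h_k/2$.

Now consider the value of $G$ on cycle $k$. Cut $k$ contributes, with its own sign, at least $\frac14W_k\tau_kh_k=h_k^2/192$. The earlier cuts contribute nothing, by Step 4. The later cuts contribute at most $2\tau_{k+1}T_k\le h_k^2/384$ in absolute value, by (5.8).

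Thus $G\ge1/384$ over the cycles of every late positive block, and $G\le-1/384$ over those of every late negative block. By Lemma 5.1(ii), $(x_n)$ does not converge. ∎

This proves necessity in Theorem 2.1(d), and completes the proof of Theorem 2.1.
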